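# Adjacency-Faithfulness and Complete Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conservative PC (CPC) algorithm is correct under the causal Markov and Adjacency-Faithfulness conditions: the set of DAGs it outputs contains the true one. That set may also contain DAGs which the distribution refutes. For distributions with the Intersection property, which include all strictly positive ones, we extend CPC so that it recovers exactly the DAGs the two conditions allow, together with every orientation these DAGs share. On $n$ variables the extension takes time $2^k n^{O(1)}$. Here $k$ counts only those ambiguous triples that share their endpoints with a collider or with another ambiguous triple. All other ambiguous triples, however many, are handled in polynomial time.

We also show that this boundary is sharp. Either kind of sharing makes the problem NP-hard, as does dropping Intersection. The completeness conjecture originally made for CPC is false, and we repair it without any additional assumption.

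## 1 MOTIVATION: FROM CORRECTNESS TO COMPLETENESS

Let $P$ be the joint distribution of a set $\mathbf V$ of $n$ variables whose causal structure is a directed acyclic graph (DAG) $G$. Inferring $G$ from $P$ requires assumptions that connect the two. We use those of Ramsey, Spirtes and Zhang (2006).

**Causal Markov Condition**: Given its parents in $G$, each variable is independent of its other non-descendants.

**Adjacency-Faithfulness Condition**: No set of other variables renders two variables independent if they are adjacent in $G$.

Write $U$ for the skeleton of $G$ and $\Delta$ for its maximum degree. A triple $\langle X,Y,Z\rangle$ is *unshielded* if its *middle* $Y$ is adjacent to both *endpoints* $X,Z$ and these are not adjacent. We identify it with $\langle Z,Y,X\rangle$. It is a *collider* if $X\to Y\leftarrow Z$, and a *non-collider* otherwise.

An *e-pattern* is a partially directed graph in which some unshielded triples are marked *ambiguous* (originally, "unfaithful"). It *represents* a DAG if the DAG has its skeleton and all its arrows, and each unshielded collider of the DAG is a collider or an ambiguous triple in the e-pattern. Throughout we assume a perfect oracle of conditional independence. The result we improve is the following.

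**Proposition 1 (Ramsey et al. 2006, Theorem 1).** *Under the two conditions, the e-pattern returned by CPC represents $G$.*

To say how much more could be inferred, we need a definition.

**Definition 1 (Compatibility).** *A DAG is **compatible** if $P$ is Markov and Adjacency-Faithful to it.*

Any compatible DAG might be the true one, so no correct procedure can exclude it. In particular, Proposition 1 applies to each of them. The best possible output is therefore the set of compatible DAGs itself.

Two variables that are non-adjacent in a Markov DAG are independent given the parents of one of them. Hence the skeleton of every Markov DAG contains $U$, and *the compatible DAGs are exactly the acyclic orientations of $U$ to which $P$ is Markov*. They are also exactly the Markov DAGs with the fewest edges.

Existing general methods for this problem rely on exhaustive search:

- The sparsest permutation algorithm examines all orderings of the variables (Raskutti and Uhler 2018). Its greedy versions need stronger assumptions (Lam et al. 2022).
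- Spirtes and Zhang (2014) test the Markov condition on the disambiguations of an e-pattern. With $a$ ambiguous triples there may be $2^a$ of them.
- Zhalama et al. (2017) use satisfiability solvers.

Other work changes the assumptions or the type of guarantee (Marx et al. 2021, Teh et al. 2024, Jahn et al. 2026).

We show that exhaustive search can be confined to one special kind of ambiguous triple. The main result uses the first of the following standard properties, stated for disjoint sets. A supplementary result also uses the second.

**Intersection**: If $X\perp\!\!\!\perp \mathbf A\mid \mathbf B\cup\mathbf C$ and $X\perp\!\!\!\perp \mathbf B\mid \mathbf A\cup\mathbf C$, then $X\perp\!\!\!\perp \mathbf A\cup\mathbf B\mid \mathbf C$.

**Composition**: If $X\perp\!\!\!\perp \mathbf A\mid \mathbf C$ and $X\perp\!\!\!\perp \mathbf B\mid \mathbf C$, then $X\perp\!\!\!\perp \mathbf A\cup\mathbf B\mid \mathbf C$.

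Neither refers to the causal graph. Intersection holds whenever $P$ has a strictly positive density with respect to a product measure. Both hold for non-degenerate Gaussians. We also use decomposition, weak union and contraction, which hold for every distribution, and the following fact.

**Proposition 2 (Lauritzen et al. 1990).** *Fix a topological ordering of a DAG. A distribution is Markov to the DAG if and only if each variable is independent of its other predecessors given its parents. In that case every d-separation in the DAG yields a conditional independence.*

In particular, two non-adjacent variables with no common child are independent given all the remaining variables.

## 2 HOW CPC FALLS SHORT

We recall the algorithm, keeping the original numbering of its steps.

**CPC Algorithm**

S1–S2 Run the adjacency search of the PC algorithm. Under the two conditions it returns $U$.

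S3′ For each unshielded triple $\langle X,Y,Z\rangle$, test $X\perp\!\!\!\perp Z\mid\mathbf S$ for every set $\mathbf S$ of neighbors of $X$ and every set $\mathbf S$ of neighbors of $Z$. Mark the triple a collider, and orient it, if $Y$ lies in none of the separating sets found. Mark it a non-collider if $Y$ lies in all of them. Otherwise mark it ambiguous.

S4 Apply the orientation rules of Meek (1995), making no use of ambiguous triples.

By *marks* we always mean those assigned in S3′. Since Meek's rules are sound, the output represents exactly the acyclic orientations of $U$ that agree with the collider and non-collider marks.

Our examples use the familiar direct product construction (Geiger and Pearl 1993). A *component* is a random vector with one coordinate for each variable in some subset of $\mathbf V$. Take mutually independent components, and let each variable be the tuple of its coordinates. Conditional densities then multiply across components. So an independence statement holds in $P$ if and only if its restriction holds in each component. By Proposition 2, $P$ is Markov to a DAG if and only if each component is Markov to the subgraph induced on its variables.

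A *noisy copy* of a bit is obtained by flipping it independently with probability $1/4$. Given a skeleton, we use three kinds of strictly positive component.

- An **edge component** on adjacent $X,Y$ consists of a fair bit and a noisy copy of it. It is Markov to both orientations and makes $X,Y$ dependent given any set. One on every edge secures Adjacency-Faithfulness.
- A **collider component** on an unshielded $\langle X,Y,Z\rangle$ has independent fair bits at $X,Z$ and a noisy copy of $X\oplus Z$ at $Y$. Its endpoints are dependent given $Y$. So it is Markov only to the collider, and it forces the collider mark.
- A **star component** has a center $Y$ and at least two leaves, which are pairwise non-adjacent neighbors of $Y$. The center is a uniformly random binary word of even parity, with one letter per leaf. Each leaf is a noisy copy of its letter.

The leaves of a star are independent given the center. Every proper subset of them is mutually independent, but the full set is not, because its parity is biased. So a star component is Markov to an orientation if and only if some leaf is a child of the center. With two leaves it forces the non-collider mark.

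Ramsey et al. conjectured that every edge CPC leaves undirected takes both directions among the represented DAGs. This fails on four variables.

**Example 1.** Let $G$ have the edges $A\leftarrow B\to C$ and $A\to D\leftarrow C$. Use edge components on all edges and two-leaf stars centered at $A$, $B$ and $C$. The sets separating $A$ from $C$ are $\{B\}$ and $\{B,D\}$. The only set separating $B$ from $D$ is $\{A,C\}$. So CPC marks $\langle A,D,C\rangle$ ambiguous, marks the other three triples non-colliders, and orients nothing. But every acyclic orientation of the cycle has a sink, and in a represented DAG the sink must be $D$.

That acyclicity constrains ambiguous triples in this way was observed by Spirtes and Zhang (2014) and by Teh et al. (2024, Figure 1). A more serious problem is that the e-pattern itself discards information.

**Example 2.** Let $G$ have the edges $A\to B\leftarrow C$, $C\to D\leftarrow E$ and $A\to E$. Use edge components on all edges, a collider component on $\langle C,D,E\rangle$, and the Gaussian component
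$$E=A+\epsilon_1,\qquad D=C-E+\epsilon_2,\qquad B=A+C+\sqrt2\,\epsilon_3,$$
where $A,C,\epsilon_1,\epsilon_2,\epsilon_3$ are independent standard normals. In the log density of $(A,B,C,D)$ the two terms in $AC$ cancel. Thus $A\perp\!\!\!\perp C$ and $A\perp\!\!\!\perp C\mid\{B,D\}$, and $\langle A,B,C\rangle$ is marked ambiguous.

The output represents both $G$ and the DAG obtained by reversing the two edges at $B$. So no reasoning from the e-pattern can orient those edges. Yet every compatible DAG contains $A\to B\leftarrow C$. Such a DAG has a collider at $D$, so a non-collider at $B$ would entail $A\perp\!\!\!\perp C\mid B$, which is false.

## 3 COMPLETE CONSERVATIVE PC

We build an ordering of the variables from last to first. Removing sinks one at a time goes back to Dor and Tarsi (1992), and related elimination methods have been used under Faithfulness (Squires et al. 2020, Mokhtarian et al. 2021). Without Faithfulness, a variable can look like a sink even though removing it leads to a dead end. We will show that a simple test prevents this once the following triples have been settled.

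**Definition 2 (Crowded triples).** *Two distinct unshielded triples are **parallel** if they have the same endpoints. An ambiguous triple is **crowded** if some parallel triple is marked a collider or marked ambiguous. We write $k$ for the number of crowded triples.*

Parallel triples form a cycle of length four. So, for example, $k=0$ if no ambiguous triple lies on such a cycle, however many ambiguous triples there are.

A *labeling* keeps the collider and non-collider marks, labels each crowded triple either collider or non-collider, and labels the remaining ambiguous triples *open*. A DAG *agrees* with a labeling if it obeys the collider and non-collider labels. There are $2^k$ labelings, and by Proposition 1 each compatible DAG agrees with one of them. Every labeling has the following property.

$(\ast)$ Every triple parallel to an open triple is labeled a non-collider.

A set of *constraints* is a set $K$ of ordered pairs of distinct variables. An ordering *satisfies* $K$ if $X$ precedes $Y$ for all $(X,Y)\in K$. A DAG satisfies $K$ if one of its topological orderings does. For adjacent variables, the constraint $(X,Y)$ just requires $X\to Y$.

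For $\mathbf W\subseteq\mathbf V$, let $M(\mathbf W)$ be the undirected graph on $\mathbf W$ that joins $X$ and $Z$ when they are dependent given $\mathbf W\setminus\{X,Z\}$. We abbreviate $\mathbf W\setminus\{Y\}$ to $\mathbf W-Y$.

**Definition 3 (Removability).** *Given a labeling and constraints $K$, a variable $Y\in\mathbf W$ is **removable** from $\mathbf W$ if the following hold.*

(R1) *(a) There is no $Z\in\mathbf W$ with $(Y,Z)\in K$. (b) $Y$ is not an endpoint of a triple labeled a collider whose middle is in $\mathbf W$. (c) $Y$ is not the middle of a triple labeled a non-collider whose endpoints are both in $\mathbf W$.*

(R2) *Every neighbor of $Y$ in $M(\mathbf W)$ is adjacent to $Y$ in $U$.*

(R3) *For every open triple $\langle X,Y,Z\rangle$ with $X,Z\in\mathbf W$, the variables $X$ and $Z$ are not adjacent in $M(\mathbf W-Y)$.*

**Procedure Eliminate($K$)**

For each labeling, start with $\mathbf W=\mathbf V$ and repeatedly delete an arbitrary removable variable, without backtracking. If $\mathbf W$ becomes empty, direct each edge of $U$ toward the endpoint deleted first and return this DAG. If that happens for no labeling, report failure.

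The Complete CPC (CCPC) algorithm runs S1–S3′ and then replaces S4 with the following step.

S4′ Start from the undirected graph $U$.

(a) Orient an edge as $X\to Y$ if Eliminate($\{(Y,X)\}$) fails.

(b) Leave an unshielded triple $\langle X,Y,Z\rangle$ ambiguous if and only if (a) did not orient it as a collider and Eliminate($\{(X,Y),(Z,Y)\}$) succeeds.

**Theorem 1 (Correctness and completeness of CCPC).** *Assume the causal Markov condition, Adjacency-Faithfulness and Intersection.*

1. *For every $K$, Eliminate($K$) returns a compatible DAG satisfying $K$ if there is one, and fails otherwise.*
2. *The output of CCPC represents the true DAG. It contains $X\to Y$ if and only if every compatible DAG does. It leaves a triple ambiguous if and only if the triple is a collider in one compatible DAG and a non-collider in another.*
3. *Counting an oracle call as one step, Eliminate and S4′ take time $2^kn^{O(1)}$. Within the same bound one can find all ancestral relations shared by the compatible DAGs. The compatible DAGs themselves can be listed with delay $2^kn^{O(1)}$.*
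4. *Whatever the value of $k$, at most $n\Delta^2 2^{\Delta^2}$ distinct tests are needed beyond those of CPC. Each concerns two variables given fewer than $\Delta^2$ others.*

The proof rests on four lemmas, all under the assumptions of the theorem. The first is standard (cf. Pearl 1988, Chapter 3).

**Lemma 1.** *(a) For $X\in\mathbf W$ and $\mathbf S\subseteq\mathbf W-X$, we have $X\perp\!\!\!\perp(\mathbf W-X)\setminus\mathbf S\mid\mathbf S$ if and only if $\mathbf S$ contains every neighbor of $X$ in $M(\mathbf W)$.*

*(b) If $Y\in\mathbf W$ and $X,Z$ are adjacent in $M(\mathbf W-Y)$ but not in $M(\mathbf W)$, then both are adjacent to $Y$ in $M(\mathbf W)$.*

*Proof.* In (a), "only if" is weak union. For "if", apply Intersection repeatedly to the statements $X\perp\!\!\!\perp Z\mid\mathbf W\setminus\{X,Z\}$ with $Z\in(\mathbf W-X)\setminus\mathbf S$.

For (b), suppose that $X$, say, is adjacent to neither $Y$ nor $Z$ in $M(\mathbf W)$. By (a), $X\perp\!\!\!\perp\{Y,Z\}\mid\mathbf W\setminus\{X,Y,Z\}$. By decomposition, $X$ and $Z$ are not adjacent in $M(\mathbf W-Y)$, a contradiction. □

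**Lemma 2.** *Fix a labeling and constraints $K$. Let $Y_1,\dots,Y_n$ be an ordering, let $\mathbf W_j=\{Y_1,\dots,Y_j\}$, and let $H$ be $U$ directed from earlier to later variables. Then $Y_j$ is removable from $\mathbf W_j$ for every $j$ if and only if the ordering satisfies $K$, $H$ agrees with the labeling, and $H$ is compatible.*

*Proof.* Condition (R1) for all $j$ says precisely that the ordering satisfies $K$ and that $H$ agrees with the labeling. The parents of $Y_j$ in $H$ are its $U$-neighbors in $\mathbf W_j$. So by Lemma 1(a) and Proposition 2, (R2) for all $j$ says precisely that $P$ is Markov to $H$.

It remains to derive (R3) when these conditions hold for all $j$. Let $\langle X,Y_j,Z\rangle$ be open, with $X,Z\in\mathbf W_{j-1}$. The marginal on $\mathbf W_{j-1}$ is Markov to the subgraph of $H$ induced there. A common child of $X$ and $Z$ in that subgraph would give a collider parallel to an open triple, contrary to $(\ast)$. So $X$ and $Z$ are independent given the rest of $\mathbf W_{j-1}$. □

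The next lemma is the central step. It shows that one removal never obstructs another.

**Lemma 3 (Exchange).** *If distinct variables $Y$ and $Y'$ are both removable from $\mathbf W$, then $Y$ is removable from $\mathbf W-Y'$.*

*Proof.* Condition (R1) is preserved when $\mathbf W$ shrinks.

Suppose (R2) fails for $Y$ in $\mathbf W-Y'$. Then some $Z$ is adjacent to $Y$ in $M(\mathbf W-Y')$ but not in $U$. By (R2) for $Y$ in $\mathbf W$, the two are not adjacent in $M(\mathbf W)$. By Lemma 1(b), both are adjacent to $Y'$ in $M(\mathbf W)$, and hence in $U$, by (R2) for $Y'$. So $\langle Y,Y',Z\rangle$ is an unshielded triple. It is not labeled a collider, by (R1b) for $Y$. It is not labeled a non-collider, by (R1c) for $Y'$. It is therefore open. But then (R3) for $Y'$ says that $Y$ and $Z$ are not adjacent in $M(\mathbf W-Y')$, a contradiction.

Thus $Y$ satisfies (R2) in $\mathbf W-Y'$. By symmetry, $Y'$ satisfies (R2) in $\mathbf W-Y$.

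Now suppose (R3) fails for $Y$ in $\mathbf W-Y'$. Then there is an open triple $\langle X,Y,Z\rangle$ whose endpoints are adjacent in $M(\mathbf W-Y-Y')$. By (R3) for $Y$ in $\mathbf W$, they are not adjacent in $M(\mathbf W-Y)$. By Lemma 1(b), both are adjacent to $Y'$ in $M(\mathbf W-Y)$, and hence in $U$, by the preceding paragraph. So $\langle X,Y',Z\rangle$ is parallel to an open triple, and by $(\ast)$ it is labeled a non-collider. This contradicts (R1c) for $Y'$ in $\mathbf W$. □

The definition of $M(\mathbf W)$ involves large conditioning sets, but the algorithm does not need them. Let $N(X)$ be the set of variables at distance one or two from $X$ in $U$, so that $|N(X)|\le\Delta^2$. Call $\mathbf W$ *reachable* if it arises from $\mathbf V$ by successive deletions of variables that satisfy (R2) when deleted.

**Lemma 4.** *Let $\mathbf W$ be reachable. Distinct $X,Z\in\mathbf W$ are adjacent in $M(\mathbf W)$ if and only if $Z\in N(X)$ and they are dependent given $\mathbf T=(\mathbf W\cap N(X))-Z$.*

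*Proof.* We first show by induction that every edge of $M(\mathbf W)$ joins variables at distance at most two. This holds for $\mathbf V$, since more distant variables are non-adjacent and have no common child in $G$. When a variable satisfying (R2) is deleted, Lemma 1(b) shows that every new edge joins two of its $U$-neighbors.

Now let $Z\in N(X)$. If $X,Z$ are not adjacent in $M(\mathbf W)$, then $\mathbf T$ contains every neighbor of $X$ there. Lemma 1(a) and decomposition give $X\perp\!\!\!\perp Z\mid\mathbf T$.

Conversely, suppose $X\perp\!\!\!\perp Z\mid\mathbf T$. By Lemma 1(a), $X$ is independent of the rest of $\mathbf W$ given $\mathbf T\cup\{Z\}$. By contraction, it is independent of the rest of $\mathbf W$ given $\mathbf T$. So $Z$ is not a neighbor of $X$, again by Lemma 1(a). □

*Proof of Theorem 1.* (1) Fix a labeling and $K$. Call a set *reducible* if it can be emptied by successively deleting removable variables. We claim that if $\mathbf W$ is reducible and $Y$ is removable from it, then $\mathbf W-Y$ is reducible.

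The argument is the usual one for antimatroids, by induction on $|\mathbf W|$. Let $Y'$ be the first variable in a sequence that empties $\mathbf W$. If $Y'=Y$ we are done. Otherwise Lemma 3 shows that $Y$ is removable from the reducible set $\mathbf W-Y'$. By induction, $\mathbf W-Y'-Y$ is reducible. Lemma 3 also shows that $Y'$ is removable from $\mathbf W-Y$, which proves the claim.

So, whichever choices it makes, Eliminate empties $\mathbf V$ under this labeling if and only if $\mathbf V$ is reducible. By Lemma 2, this holds if and only if some compatible DAG agrees with the labeling and satisfies $K$, and the DAG returned is then of this kind. Every compatible DAG agrees with some labeling, so (1) follows.

(2) This is immediate from (1) and S4′, because $G$ is compatible.

(3) For each labeling there are at most $n$ rounds. Each round examines at most $n$ variables, with $O(\Delta^2)$ tests per variable. Step S4′ makes $O(n^3)$ calls to Eliminate.

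A DAG has a topological ordering with $Y$ before $X$ exactly when $X$ is not an ancestor of $Y$. So $X$ is an ancestor of $Y$ in every compatible DAG if and only if Eliminate($\{(Y,X)\}$) fails.

To list the compatible DAGs, fix the directions of the edges one at a time, and pursue a branch only if Eliminate succeeds on the directions fixed so far. Every branch pursued leads to an output, and the search has depth at most $n^2$.

(4) Check (R3) only after (R2) has passed. Then $M$ is consulted only on reachable sets, and Lemma 4 applies. Each test is specified by a variable $X$, a member of $N(X)$ and a subset of $N(X)$. □

Only finitely many tests are involved. Hence, with consistent tests in place of the oracle, the probability of obtaining the output described in Theorem 1 tends to one.

The graphical part of the procedure already repairs the original conjecture, and needs no Intersection. This part is an instance of the greedy method for AND/OR precedence constraints (Möhring et al. 2004).

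**Corollary 1.** *Under the causal Markov and Adjacency-Faithfulness conditions alone, all arrows shared by the DAGs that CPC's output represents can be found in polynomial time, with no further tests.*

*Proof.* Label every ambiguous triple open, and define removability by (R1) alone. The exchange property is then trivial. The sequences that empty $\mathbf V$ are the reversed topological orderings of represented DAGs that satisfy $K$. The proof of Theorem 1(1) now applies, and S4′(a) finds the shared arrows. □

For Gaussian distributions, the additional tests in Theorem 1 serve only to speed up the computation. The tests CPC has already performed determine the compatible DAGs. Call an acyclic orientation $H$ of $U$ *locally consistent* if $X\perp\!\!\!\perp Z\mid \mathrm{Pa}_H(X)$ whenever $Z$ is a non-descendant of $X$ at distance two from it. All these statements are tested in S3′.

**Theorem 2 (Sufficiency of CPC's tests).** *Under the causal Markov and Adjacency-Faithfulness conditions, every compatible DAG is locally consistent, and every locally consistent DAG is represented by CPC's output. If Intersection and Composition also hold, the locally consistent DAGs are exactly the compatible ones.*

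*Proof.* The first claim follows from the Markov condition. Let $H$ be locally consistent and let $\langle X,Y,Z\rangle$ be unshielded, with the endpoints named so that $Z$ is not a descendant of $X$ in $H$. Then $\mathrm{Pa}_H(X)$ is one of the separating sets found in S3′. It contains $Y$ exactly when the triple is a non-collider in $H$. So $H$ agrees with the marks, and is represented.

For the last claim, go backward through a topological ordering of $H$. Suppose the current initial segment $\mathbf W$ is reachable, as $\mathbf V$ is. Let $Y$ be its last variable, let $\mathbf S=\mathrm{Pa}_H(Y)$, and let $\mathbf D$ consist of the members of $\mathbf W$ at distance two from $Y$. Local consistency and Composition give $Y\perp\!\!\!\perp\mathbf D\mid\mathbf S$. By Lemmas 4 and 1(a), $Y$ is independent of the rest of $\mathbf W$ given $\mathbf S\cup\mathbf D$. By contraction, it is independent of the rest of $\mathbf W$ given $\mathbf S$. Hence $Y$ satisfies (R2) and $\mathbf W-Y$ is reachable. By induction and Proposition 2, $P$ is Markov to $H$. □

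## 4 HARDNESS RESULTS

Theorem 1 gives polynomial-time orientation when Intersection holds and no ambiguous triple is parallel to an ambiguous triple or a collider. We now show that relaxing any one of these three requirements makes the problem hard. Large-sample learning of Bayesian networks is known to be NP-hard in general (Chickering et al. 2004). In the instances below, Adjacency-Faithfulness holds and one compatible DAG is supplied.

The distribution is given as a list of discrete components of bounded size, so that the oracle can be simulated in polynomial time.

**Theorem 3 (Sharpness).** *It is NP-hard to decide whether some compatible DAG contains a given arrow, even when a compatible DAG is supplied, $\Delta\le5$, and the variables take boundedly many values. This remains so under any one of the following restrictions.*

(i) *$P$ is strictly positive, and each crowded triple has exactly one parallel triple, which is ambiguous.*

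(ii) *$P$ is strictly positive, and each crowded triple has exactly one parallel triple, which is marked a collider.*

(iii) *$k=0$, but Intersection is not assumed.*

*Under the Exponential Time Hypothesis, the problem cannot be solved in time $2^{o(k)}n^{O(1)}$ in case (i) or in case (ii).*

*Proof.* We reduce from 3-SAT, where we may assume that each clause has two or three literals on distinct variables. As in Tovey (1984), replace each variable that occurs $m\ge2$ times by copies $x_1,\dots,x_m$, one per occurrence, and add the clauses $\neg x_j\vee x_{j+1}$, with indices modulo $m$. The size grows linearly. Now each literal lies in at most two clauses, and no two clauses share two literals.

*Variable gadgets.* Each Boolean variable gets a gadget. It consists of two non-adjacent *literal vertices* $B,D$, standing for the variable and its negation, and a *core*. Each gadget has a main component and two designated orderings.

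(i) The core is $\{A,C\}$, and the edges join $B$ and $D$ to each core vertex. In the main component, $A$ is a fair bit, $B$ is a noisy copy of $A$, and $C$ is a noisy copy of $B$. Given the core, $D$ is an independent second draw from the conditional distribution of $B$. The orderings are $(A,B,C,D)$ and $(A,D,C,B)$.

(ii) The core is $\{A,C,E\}$. The edges join $B$ and $D$ to each core vertex, and $C$ to $E$. In the main component, $A,E$ are independent fair bits, $B$ is a noisy copy of $A$, and $C$ is a noisy copy of $B\oplus E$. The vertex $D$ is drawn as in (i). We add collider components on $\langle A,B,E\rangle$ and $\langle A,D,C\rangle$. The orderings are $(A,E,B,C,D)$ and $(A,C,D,E,B)$.

(iii) The core is $\{A,C,E\}$, and the graph is the cycle $A-B-C-E-D-A$. In the main component, all five coordinates equal one fair bit. The orderings are $(A,B,C,E,D)$ and $(A,D,E,C,B)$.

In (i) and (ii) we also add, at each core vertex, a star component with leaves $B,D$. All components in these two cases are strictly positive. Each gadget has two properties.

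(G1) *Its components are Markov to the orientations given by both designated orderings.* For the main component and the first ordering, this is read off the definition. The second ordering follows by symmetry, since the main component is unchanged by exchanging $B$ with $D$ and, where $E$ is present, $C$ with $E$. The collider components have their middles after their endpoints in both orderings. Each star has a leaf in last position.

(G2) *Its main component is not Markov to the orientation given by any ordering that puts both $B$ and $D$ after the whole core.* The vertex $A$ has no neighbor in the core, so such an orientation makes it independent of the rest of the core. But $A$ is correlated with $C$ in (i) and (iii), and with $C\oplus E$ in (ii).

*The network.* For each clause, add a vertex adjacent to its literal vertices. Add a star component centered at this vertex with those literals as leaves.

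Next add a path of linear length, the *spine*, running from left to right, with a distinguished edge $Q-Q'$ whose left end is $Q$. Join each core vertex to one spine vertex left of $Q$, and each clause vertex to one spine vertex right of $Q'$. Choose these points of attachment distinct and pairwise non-adjacent.

We *force* the following arrows:

- from each core vertex into the spine;
- from left to right along the spine, except on $Q-Q'$;
- from the spine into each clause vertex.

To force $X\to Y$, add an auxiliary vertex $X'$ adjacent only to $Y$, together with a collider component on $\langle X,Y,X'\rangle$. Finally, put an edge component on every edge. The degree is at most five, and each vertex belongs to boundedly many components.

*A compatible DAG.* Order the vertices as follows: the auxiliary vertices; the spine from $Q'$ onward; the clause vertices; the gadgets, each in either designated ordering; the spine up to $Q$. This respects every forced arrow and gives each clause vertex a literal child. By (G1), the resulting DAG is compatible. We take one such DAG as the true DAG.

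*Satisfiability.* We claim that some compatible DAG contains $Q\to Q'$ if and only if the formula is satisfiable.

Given a satisfying assignment, choose for each gadget the designated ordering that ends in its true literal. Order the vertices as follows: the auxiliary vertices; the gadgets in the chosen orderings, with the true literals omitted; the whole spine; the clause vertices; the true literals. Every forced arrow is respected, and each clause vertex has a true literal as a child. By (G1), the DAG is compatible, and it contains $Q\to Q'$.

Conversely, take a topological ordering of a compatible DAG containing $Q\to Q'$. The forced arrows put every core vertex before every clause vertex. By its star component, each clause vertex precedes one of its literals. Declare a literal true if it follows every core vertex. Then each clause contains a true literal, and by (G2) no two complementary literals are both true. This extends to a satisfying assignment.

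*The restrictions.* A cycle that meets the spine has at least three spine vertices and two others. A four-cycle that avoids the spine and passes through a clause vertex would require two clauses sharing two literals. So every four-cycle, and hence every pair of parallel triples, lies within a gadget. In case (iii) there are none, and $k=0$.

In cases (i) and (ii), the stars force the non-collider mark on every triple with endpoints $B,D$. Both designated orderings occur in compatible DAGs. So by Proposition 1, any triple on which they disagree is marked ambiguous.

- In (i), the only remaining parallel triples are $\langle A,B,C\rangle$ and $\langle A,D,C\rangle$. Both are ambiguous.
- In (ii), the remaining ones are the ambiguous triples $\langle A,B,C\rangle$ and $\langle A,D,E\rangle$, and their respective parallels $\langle A,D,C\rangle$ and $\langle A,B,E\rangle$. The collider components force the collider mark on the latter two.

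This establishes the restrictions.

Finally, $n$ and $k$ are at most linear in the number $c$ of clauses. The Exponential Time Hypothesis implies that 3-SAT cannot be solved in time $2^{o(c)}$ (Impagliazzo et al. 2001), which gives the last claim. □

## 5 CONCLUSION

CPC guarantees that the true DAG is among those it outputs. For distributions satisfying Intersection, the procedure given here determines exactly which DAGs the causal Markov and Adjacency-Faithfulness conditions leave possible. For bounded degree it needs only linearly many additional tests, all of bounded order. Its running time is exponential only in the number of crowded triples, whereas enumerating disambiguations is exponential in the number of all ambiguous triples.

Intersection is an assumption that Proposition 1 does not make. Theorem 3(iii) shows that it cannot simply be dropped from Theorem 1 unless P = NP. Without it we retain Corollary 1 and the first part of Theorem 2.

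Our results concern the oracle and the large sample limit, and we have not studied performance on finite samples. The hard instances of Section 4 are discrete. We leave open whether crowded triples are equally costly when every variable is a scalar Gaussian.
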